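# Kernel Estimation for Permutation Fixed Design Additive Models with a Growing Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a permutation fixed design, each of the $p$ factors of an additive regression model is observed once at each of $n$ equally spaced levels. For fixed $p$ and independent random permutations, Baek and Wehrly (1996) obtained a kernel estimator whose variance at interior points is proportional to $p\sigma^2+(p-1)\sum_j\int f_j^2$. We construct explicit permutations and a marginal kernel smoother with the same leading bias, for which this factor is $p\sigma^2$. For bandwidths $\lambda\to0$ with $n\lambda^2\to\infty$, the result holds for all $p=o(n\lambda)$. It needs no randomization if the highest derivative has Hölder exponent at least $1/2$. Otherwise a random relabeling suffices, provided that one does not oversmooth. For Hölder smoothness $\gamma>1$ and normal errors, the randomized procedure attains the best pointwise rate of any nonsequential design and any estimator, throughout the range of $p$ in which consistency is possible. The nonrandom design estimates each component consistently for all $p=o(n)$. In contrast, on a typical realization of independent permutations no estimator of a component is uniformly consistent once $p\ge n^{2\gamma/(2\gamma+1)}\log^2n$.

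**Key Words:** Fixed design additive model; Latin hypercube; Growing dimension; Oracle variance; Minimax rate.

## 1. INTRODUCTION

Suppose that responses are measured at $n$ points $X_i=(X_{i1},\dots,X_{ip})$ of $[0,1]^p$, and that

$$Y_i=m(X_i)+\varepsilon_i,\qquad m(x)=\alpha+\sum_{j=1}^pf_j(x_j).\tag{1.1}$$

The errors are uncorrelated, have mean $0$ and variance $\sigma^2>0$, and are independent of the design $X=(X_{ij})$. A natural benchmark for estimating $f_j$ is the *oracle*, a univariate smoother that knows the other components.

For fixed $p$ and random covariates this benchmark is well understood. Stone (1985) obtained the univariate rate. Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006) obtained the oracle bias and variance by smooth backfitting and by two-step methods.

For growing $p$, much of the theory concerns integrated error. Raskutti, Wainwright and Yu (2012) found minimax rates for sparse models. Wahl (2014) gave oracle $L^2$ bounds for one component when the fitted space has dimension at most of order $n/\log^4n$. Ferrere, Gamboa and Loubes (2026) obtained the integrated rate $pn^{-2\gamma/(2\gamma+1)}$ for dependent covariates with known or sufficiently smooth marginals, when $p\log n=o(n^{2\gamma/(2\gamma+1)})$. Jirak, Meister and Rohde (2026) proved asymptotic equivalence with white noise for slowly growing $p$. The closest pointwise results known to us are those of Gregory, Mammen and Wahl (2016), whose asymptotic oracle property requires $O(n^a)$ nonzero components with $a<1/2$.

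In an experiment the design can be chosen. Baek and Wehrly (1996) permuted the levels of each factor independently at random, which gives a Latin hypercube (McKay, Beckman and Conover 1979). They applied the smoother of Gasser and Müller (1979) to each margin. Their Theorem 1 shows, for fixed $p$ and on average over the permutations, that the estimator of $m(x)$ has the oracle bias and leading variance

$$\frac{p\sigma^2+(p-1)\sum_jD_j}{n\lambda}\int K^2,\qquad D_j=\int_0^1f_j^2.\tag{1.2}$$

The other components thus act as noise, and (1.2) is typically of order $p^2/(n\lambda)$. The theorem also says nothing about the particular design that is run.

We keep the permutation structure and the marginal smoothing, and change the permutations and the weights. This removes the $D_j$ from (1.2) without backfitting or a pilot fit. Under the smoothness and bandwidth conditions of Corollary 1, it does so for every $p$ for which the remaining variance tends to zero. With a second order kernel and the usual bandwidths, this means $p=o(n^{2/3})$ for $m(x)$ and $p=o(n^{4/5})$ for a component. We also prove matching lower bounds on the rates over all designs. Finally we show that, conditionally on the design, independent permutations lose a power of $n$ in the admissible number of factors for estimating a component, whatever estimator is used. The random covariate papers above allow designs that are not under the statistician's control, and our results do not cover that setting.

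Several ingredients are classical. Latin hypercubes built on orthogonal arrays, and random relabeling of the symbols, are due to Owen (1992) and Tang (1993). Our array is that of Bose and Bush (1952). Zhang, Wang, Zhang and Wang (2023) use orthogonal arrays to select data for additive models. We also use polynomial reproduction by B-splines (Schoenberg 1946), decay of Walsh coefficients (see Dick 2008), and reconstruction from cell averages (Harten et al. 1987). The new point is that all factors share the same position within their cells. One set of weights then cancels the polynomial part of every nuisance component at once, and the remaining errors fall on distinct Walsh frequencies.

Section 2 defines the design and the estimator and states the results. Section 3 illustrates them, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2. ALIGNED PERMUTATION FIXED DESIGN ADDITIVE MODELS

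Write $\gamma=r+\beta$, where $r\ge1$ is an integer and $0<\beta\le1$. We use the following conditions.

(A1) Each column of $X$ is a permutation of $1/n,2/n,\dots,1$.

(A2) $K$ is Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and $\int K=1$.

(A3) $\int y^dK(y)dy=0$ for $1\le d<l$. Put $\mu_l=\int y^lK(y)dy$.

(A4) Each $f_j$ has $r$ derivatives on $[0,1]$, and $|f_j^{(r)}(y)-f_j^{(r)}(y')|\le L|y-y'|^\beta$.

(A5) $\int_0^1f_j=0$ for each $j$.

The setting of Baek and Wehrly is $l=r$. For minimax rates we take $l=r+1$. We allow $K$ to take negative values, and write $K_\lambda f(x)=\int K(y)f(x+\lambda y)dy$.

**The design.** Choose powers of two $s$ and $P$ with

$$r+1\le s\le P,\qquad p\le P,\qquad 4(r+1)sP\le n.\tag{2.1}$$

Put $N=\lfloor n/s\rfloor$, $h=N/n$ and $T=\lfloor n/(sP)\rfloor$. For $c=0,\dots,s-1$, *cell* $c$ consists of the levels $(cN+1)/n,\dots,(cN+N)/n$.

Let $\mathbb F$ be the field with $P$ elements, and let $\theta_1,\dots,\theta_p$ be distinct elements of it. Write $v_1,v_2,\dots\in\{0,1\}$ for the coordinates of $v\in\mathbb F$ in a fixed basis over the binary field, and put $z_v=\sum_dv_d2^{-d}$. Let $G$ be a quotient group of $(\mathbb F,+)$ of order $s$. For each factor choose a bijection $\tau_j:G\to\{0,\dots,s-1\}$, called its *labeling*.

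We index $sPT$ of the experimental units by $(u,v,t)\in G\times\mathbb F\times\{0,\dots,T-1\}$, and set

$$X_{(u,v,t),j}=\frac{N\tau_j(u+\theta_jv)+P(t+z_v)+1}{n},\tag{2.2}$$

where $\theta_jv$ is read in $G$. For each $j$ the level determines $t$ and $v$, and then $u$, so no level is repeated. The remaining units receive the unused levels in any order, and (A1) holds. We call this the *aligned permutation design*. By *random labelings* we mean that the $\tau_j$ are independent and uniformly distributed.

**The estimator.** Let $B$ be the density of a sum of $r+2$ independent uniform variables on $[0,1]$. Put $T'=T-r-1$ and $\phi(y)=\sum_{b=0}^{T'-1}B(y-b)$. The integer translates of $B$ sum to one. Hence

$$0\le\phi\le1,\qquad \phi=1\text{ on }[r+1,T'],\qquad\sum_{t=0}^{T-1}\phi(t+z)=T'\quad(0\le z\le1).\tag{2.3}$$

Define the weighted cell means of the data, and of a function $f$, by

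$$\bar Y_{jc}=\frac1{PT'}\sum_{(u,v,t):\,\tau_j(u+\theta_jv)=c}\phi(t+z_v)Y_{(u,v,t)},\qquad
\bar f_c=\frac1{PT'}\sum_{v,t}\phi(t+z_v)f\Big(ch+\frac{P(t+z_v)+1}n\Big).$$

The average $\bar Y=s^{-1}\sum_c\bar Y_{jc}$ does not depend on $j$.

Given numbers $b=(b_0,\dots,b_{s-1})$, define a function $\mathcal Ib$ on $[0,1]$ as follows. On $[ch,(c+1)h)$, with the last interval extended to $1$, it is the polynomial $q$ of degree at most $r$ that satisfies $\bar q_{c'}=b_{c'}$ for $c'=c^*,\dots,c^*+r$, where $c^*=\min(c,s-1-r)$. Lemma 3 shows that $q$ exists and is unique. With $\tilde f_j=\mathcal I(\bar Y_{j\cdot}-\bar Y)$, the estimators are

$$\hat m(x)=\bar Y+\sum_{j=1}^pK_\lambda\tilde f_j(x_j),\qquad\hat f_j(x_j)=K_\lambda\tilde f_j(x_j)-\int_0^1\tilde f_j.\tag{2.4}$$

The following theorem is nonasymptotic. The constants in its $O$ terms depend only on $\gamma$ and $K$.

**Theorem 1.** Assume (A2), (A4), (A5), (2.1) and $s\lambda\ge1$. Let $x_j\in[\lambda,1-\lambda]$ for all $j$, and put $\Delta=\lambda+(s\lambda)^{-1}+sP/n$.

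(a) For every choice of the labelings,

$$E(\hat m(x)\mid X)=\alpha+\sum_{j=1}^pK_\lambda f_j(x_j)+O\Big(Lp\big\{s^{-\gamma}+\lambda^{-1/2}(P/n)^\gamma\big\}\Big),\tag{2.5}$$

$$\operatorname{Var}(\hat m(x)\mid X)=\frac{p\sigma^2}{n\lambda}\Big(\int K^2\Big)\{1+O(\Delta)\},\tag{2.6}$$

$$E(\hat f_j(x_j)\mid X)=K_\lambda f_j(x_j)+O\Big(L\big\{s^{-\gamma}+(s/\lambda)^{1/2}(P/n)^\gamma\big\}\Big),\tag{2.7}$$

$$\operatorname{Var}(\hat f_j(x_j)\mid X)=\frac{\sigma^2}{n\lambda}\Big(\int K^2\Big)\{1+O(\Delta)\}.\tag{2.8}$$

(b) Under random labelings, the unconditional means satisfy (2.5) and (2.7) without the terms in $P/n$. The unconditional variances satisfy (2.6) and (2.8) with additional terms $O(pV)$ and $O(V)$, respectively, where $V=L^2(s\lambda)^{-1}(P/n)^{2\gamma}$.

From now on $\gamma,L,\sigma$ and $K$ are fixed, constants may depend on them, and $p$ may vary with $n$. In the setting of Baek and Wehrly, Theorem 1 takes the following form.

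**Corollary 1.** Assume (A2)–(A5) with $l=r$. Let $n\to\infty$, $\lambda\to0$ and $\max(p,1/\lambda)=o(n\lambda^\kappa)$, with $\kappa$ as specified below. Then $s$ and $P$ can be chosen so that

$$E\hat m(x)=m(x)+\frac{\lambda^l\mu_l}{l!}\sum_{j=1}^pf_j^{(l)}(x_j)+o(p\lambda^l),\qquad\operatorname{Var}\hat m(x)\sim\frac{p\sigma^2}{n\lambda}\int K^2,\tag{2.9}$$

uniformly in $m$ and in $x\in[\lambda,1-\lambda]^p$, in each of the following senses:

(i) conditionally on the design, for every choice of labelings, with $\kappa=\max\{1,(l+\frac12)/(l+\beta)\}$;

(ii) under random labelings, with $\kappa=1$, provided that $n\lambda^{2l+1}=O(1)$.

Likewise $\hat f_j(x_j)$ has bias $\lambda^l\mu_lf_j^{(l)}(x_j)/l!+o(\lambda^l)$ and variance asymptotic to $\sigma^2\int K^2/(n\lambda)$. For this statement, take $\kappa=(l+1)/(l+\beta)$ in (i).

For $\hat m$, case (i) has $\kappa=1$ whenever $\beta\ge1/2$. The condition $p=o(n\lambda)$ then says only that the variance in (2.9) tends to zero. For fixed $p$ and $\lambda\asymp n^{-1/(2l+1)}$, case (i) applies for every $\beta>0$.

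We next compare our procedure with all others. For any design in $[0,1]^p$, possibly random but independent of the errors, define

$$R_m=\sup_{x\in[\frac14,\frac34]^p}\inf_{\check m}\sup_mE\{\check m-m(x)\}^2,\qquad R_f=\max_j\sup_{y\in[\frac14,\frac34]}\inf_{\check f}\sup_mE\{\check f-f_j(y)\}^2.$$

The infima are over all estimators. The inner suprema are over all $m$ in (1.1) that satisfy (A4) and (A5).

**Theorem 2.** Let the errors be independent and normal. There are positive constants $c_0$, $C$ and $n_0$ such that the following hold for $n\ge n_0$.

(a) For every $p$ and every design, whether or not it satisfies (A1),

$$R_m\ge C^{-1}\Big(\frac{p^{\gamma+1}}{n^\gamma}\Big)^{2/(2\gamma+1)},\qquad R_f\ge C^{-1}\Big\{n^{-2\gamma/(2\gamma+1)}+\min(1,p/n)^{2\gamma}\Big\}.\tag{2.10}$$

(b) Take $l=r+1$, random labelings, and suitable $\lambda,s,P$. Then $\hat m$ attains the first bound up to a constant if $p\le n^{\gamma/(\gamma+1)}$, and $\hat f_j$ attains the second if $p\le c_0n$.

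(c) Take $l=r+1$, any fixed labelings, and suitable $\lambda,s,P$. If $p\le c_0n$, the mean squared error of $\hat f_j$ on $[\frac14,\frac34]$ is at most

$$C\big\{n^{-2\gamma/(2\gamma+1)}+(p/n)^{2\gamma^2/(\gamma+1)}\big\}.\tag{2.11}$$

Thus $R_m\to0$ is achievable if and only if $p=o(n^{\gamma/(\gamma+1)})$. Similarly, $R_f\to0$ is achievable if and only if $p=o(n)$, and a nonrandom permutation design achieves it. That design also gives the univariate rate for $p=O(n^{(2\gamma-1/\gamma)/(2\gamma+1)})$.

The last result shows that (2.11) could not have been obtained by keeping the design of Baek and Wehrly and improving the estimator.

**Theorem 3.** Let the errors be independent and normal, and let the columns of $X$ be independent uniform permutations of the levels. Suppose that $n^{(2\gamma-1)/(2\gamma+1)}\le p\le n$, and fix $y\in[\frac14,\frac34]$. With probability $1-O(1/n)$, the realized design satisfies

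$$\inf_{\check f}\sup_mE\big[\{\check f-f_1(y)\}^2\mid X\big]\ge C^{-1}\min\Big\{1,\frac p{n^{2\gamma/(2\gamma+1)}\log^2n}\Big\}^{2\gamma}.\tag{2.12}$$

The left side is the usual minimax risk of the fixed design $X$, in which the least favorable $m$ may depend on $X$. It cannot decrease when factors are added, so the bound for $p=n$ extends to $p>n$.

## 3. AN EXAMPLE

Take $\gamma=2$, so that the components have Lipschitz derivatives. Theorems 2 and 3 give the following ranges for estimating one component at a point.

| Design | Rate $n^{-4/5}$ | Uniform consistency |
|---|---|---|
| Typical realization of independent permutations, any estimator | fails if $p/(n^{3/5}\log^2n)\to\infty$ | fails if $p\ge n^{4/5}\log^2n$ |
| Aligned, any fixed labelings | holds if $p=O(n^{7/10})$ | holds if $p=o(n)$ |
| Aligned, random labelings | holds if $p=O(n^{4/5})$ | holds if $p=o(n)$ |
| Any design and estimator, worst component | requires $p=O(n^{4/5})$ | requires $p=o(n)$ |

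For $m(x)$ the optimal rate is $p^{6/5}n^{-4/5}$, for all $p\le n^{2/3}$.

The asymptotic constants differ appreciably even for two factors. In the model simulated by Baek and Wehrly, rescaled to $[0,1]$, we have $\sigma^2=1$, $D_1\approx2.31$ and $D_2\approx0.42$. The numerator of (1.2) is about $4.73$, and the numerator of (2.6) is $2$.

## 4. CONCLUDING REMARKS

Aligning the permutations lets a marginal smoother attain the oracle bias and variance with polynomially many factors. With random labelings, its pointwise rates cannot be improved by any nonsequential design or estimator in the range where consistency is possible.

The results concern interior points and known smoothness. Corollary 1 requires $n\lambda^2\to\infty$, which excludes very small bandwidths that Baek and Wehrly allow. Theorem 2 gives rates, not minimax constants. For nonrandom permutation designs, we do not know whether a component can be estimated at the univariate rate when $p$ lies between $n^{(2\gamma-1/\gamma)/(2\gamma+1)}$ and $n^{2\gamma/(2\gamma+1)}$.

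## 5. APPENDIX: PROOFS

Extend each function satisfying (A4) to $\mathbb R$ by its Taylor polynomials of degree $r$ at $0$ and $1$. This preserves (A4). Put $\delta=P/n$.

Let $\chi(v)=(-1)^{\operatorname{tr}v}$, where tr is the trace from $\mathbb F$ to the binary field. The characters of $(\mathbb F,+)$ are $v\mapsto\chi(\eta v)$, $\eta\in\mathbb F$. Those of $G$ are $u\mapsto\chi(\xi u)$, where $\xi$ ranges over a subgroup $H$ of order $s$. Define

$$F(f;c,z)=\frac1{T'}\sum_{t=0}^{T-1}\phi(t+z)f\big(ch+n^{-1}+\delta(t+z)\big),\qquad A(f;c,\eta)=\frac1P\sum_vF(f;c,z_v)\chi(\eta v).$$

Note that $A(f;c,0)=\bar f_c$.

**Lemma 1.** There are numbers $\omega(\eta)$, $\eta\ne0$, such that $|A(f;c,\eta)|\le\omega(\eta)$ for all $c$ and all $f$ satisfying (A4), and

$$\Omega:=\sum_{\eta\ne0}\omega(\eta)\le CL\delta^\gamma,$$

where $C$ depends only on $\gamma$.

*Proof.* Abbreviate $F(f;c,z)$ to $F(z)$. For $0\le z\le1$, it is the average over $b=0,\dots,T'-1$ of

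$$\sum_{t\in\mathbb Z}B(t+z)f\big(y_b+\delta(t+z)\big),\qquad y_b=ch+n^{-1}+\delta b.$$

Write $f(y_b+\delta y)=q(y)+\rho(y)$, where $q$ is the Taylor polynomial of degree $r$ at $y=0$. The Fourier transform of $B$ has a zero of order $r+2$ at every nonzero integer frequency. Hence the periodic function $\sum_tB(t+z)q(t+z)$ has no nonconstant Fourier term, and is constant.

On $[-1,r+3]$, the quantities $|\rho|$, $|\rho'|$ and the $\beta$-Hölder constant of $\rho'$ are at most $CL\delta^\gamma$. Since $B$ is supported on $[0,r+2]$ and $B'$ is Lipschitz, we obtain

$$|F'(z)|\le CL\delta^\gamma,\qquad|F'(z)-F'(z')|\le CL\delta^\gamma|z-z'|^\beta.\tag{5.1}$$

We can write $\chi(\eta v)=(-1)^{\sum_{d\in J}v_d}$, where $\eta\mapsto J$ is a bijection from the nonzero elements of $\mathbb F$ to the nonempty sets of digit positions.

If $J=\{d\}$, summing first over $v_d$ produces a difference of $F$ with step $2^{-d}$. We may therefore take $\omega(\eta)=CL\delta^\gamma2^{-d}$.

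Otherwise let $d>d'$ be the two largest elements of $J$. Summing first over $v_d$ and $v_{d'}$ produces a mixed second difference with steps $2^{-d}$ and $2^{-d'}$. By (5.1), we may take $\omega(\eta)=CL\delta^\gamma2^{-d}2^{-\beta d'}$. There are $2^{d'-1}$ sets $J$ with these two largest elements, and

$$\sum_{d\ge1}2^{-d}+\sum_{d'\ge1}\sum_{d>d'}2^{d'-1}2^{-d}2^{-\beta d'}<\infty.\qquad\square$$

For $j=1,\dots,p$, let $g_j$ be a nonrandom function on $\{0,\dots,s-1\}$ with sum zero. Put $\|g_j\|^2=s^{-1}\sum_cg_j(c)^2$, and define

$$S_j=\frac1s\sum_cg_j(c)\bar Y_{jc},\qquad\Lambda_j=E(S_j\mid X)-\frac1s\sum_cg_j(c)\bar f_{j,c}.$$

Thus $\Lambda_j$ is the contribution of the other components to $S_j$.

**Lemma 2.** For every choice of labelings and every real $a$,

$$|\Lambda_j|\le\sqrt s\,\|g_j\|\,\Omega,\qquad\Big|\sum_j\Lambda_j\Big|\le\Big(p\sum_j\|g_j\|^2\Big)^{1/2}\Omega,\tag{5.2}$$

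$$\operatorname{Var}\Big(a\bar Y+\sum_jS_j\Bigm|X\Big)=\frac{\sigma^2}n\Big(a^2+\sum_j\|g_j\|^2\Big)\{1+O(1/T)\}.\tag{5.3}$$

Under random labelings,

$$E\Lambda_j=0,\qquad E\Big(\sum_j\Lambda_j\Big)^2\le\frac{4\Omega^2}s\sum_j\|g_j\|^2.\tag{5.4}$$

*Proof.* The constant $\alpha$ cancels from $S_j$, and $f_j$ contributes $s^{-1}\sum_cg_j(c)\bar f_{j,c}$. Hence $\Lambda_j=\sum_{k\ne j}\Lambda_{jk}$, where

$$\Lambda_{jk}=\frac1{sP}\sum_{u,v}g_j\big(\tau_j(u+\theta_jv)\big)F\big(f_k;\tau_k(u+\theta_kv),z_v\big).$$

Expand $g_j(\tau_j(u))=\sum_\xi\hat g_j(\xi)\chi(\xi u)$. Here and below $\xi$ ranges over $H\setminus\{0\}$, and $\sum_\xi\hat g_j(\xi)^2=\|g_j\|^2$. Replacing $u$ by $u-\theta_kv$ gives

$$\Lambda_{jk}=\sum_\xi\hat g_j(\xi)\,a_k\big(\xi,(\theta_j-\theta_k)\xi\big),\qquad a_k(\xi,\eta)=\frac1s\sum_u\chi(\xi u)A(f_k;\tau_k(u),\eta).\tag{5.5}$$

By Parseval's identity and Lemma 1,

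$$\sum_\xi a_k(\xi,\eta)^2\le\omega(\eta)^2\qquad(\eta\ne0).\tag{5.6}$$

For fixed $j$ and $\xi$, the elements $(\theta_j-\theta_k)\xi$, $k\ne j$, are distinct and nonzero. Hence $|\Lambda_j|\le\Omega\sum_\xi|\hat g_j(\xi)|\le\sqrt s\|g_j\|\Omega$.

Next fix $\eta\ne0$, and consider the triples $(j,k,\xi)$ with $(\theta_j-\theta_k)\xi=\eta$. Each pair $(j,\xi)$ occurs in at most one triple, and so does each pair $(k,\xi)$. By the Cauchy–Schwarz inequality and (5.6), these triples contribute at most $(\sum_j\|g_j\|^2)^{1/2}\sqrt p\,\omega(\eta)$ to $|\sum_j\Lambda_j|$. Summing over $\eta$ completes (5.2).

For (5.3), the coefficient of $Y_{(u,v,t)}$ in $a\bar Y+\sum_jS_j$ is $\phi(t+z_v)w(u,v)/(sPT')$, where

$$w(u,v)=a+\sum_jg_j(\tau_j(u+\theta_jv)).$$

If $(u,v)$ is uniform and $j\ne k$, then $(u+\theta_jv,u+\theta_kv)$ is uniform on $G^2$. So the average of $w^2$ is $a^2+\sum_j\|g_j\|^2$. By (2.3), $\sum_t\phi(t+z_v)^2$ lies between $T-2r-2$ and $T$. Since $sPT\le n<sP(T+1)$, (5.3) follows.

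Now let the labelings be random. If $b$ and $b'$ are functions on the cells with covariance $\Gamma$ under the uniform distribution, then

$$\operatorname{Cov}\{b(\tau_k(u)),b'(\tau_k(u'))\}=\Gamma\,\frac{s1\{u=u'\}-1}{s-1}.$$

By orthogonality of characters, $\hat g_j(\xi)$ and $a_k(\xi,\eta)$ have mean zero. For the same reason $a_k(\xi,\eta)$ and $a_k(\xi',\eta')$ are uncorrelated when $\xi\ne\xi'$, and $Ea_k(\xi,\eta)^2\le\omega(\eta)^2/(s-1)$. Since $\tau_j$ and $\tau_k$ are independent, (5.5) gives

$$\sum_{k\ne j}E\Lambda_{jk}^2\le\frac1{s-1}\sum_\xi E\hat g_j(\xi)^2\sum_{k\ne j}\omega\big((\theta_j-\theta_k)\xi\big)^2\le\frac{\|g_j\|^2\Omega^2}{s-1}.$$

The variable $\Lambda_{jk}$ depends only on $\tau_j$ and $\tau_k$, and has mean zero given either one. It is therefore uncorrelated with $\Lambda_{j'k'}$ unless $\{j,k\}=\{j',k'\}$. Thus $E(\sum_j\Lambda_j)^2\le2\sum_{j\ne k}E\Lambda_{jk}^2$, which proves (5.4). $\square$

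**Lemma 3.** The map $\mathcal I$ is well defined, and $\sup_{[0,1]}|\mathcal I\bar f-f|\le CLs^{-\gamma}$ under (A4). For $s\lambda\ge1$ and $x\in[\lambda,1-\lambda]$, write $K_\lambda\mathcal Ib(x)=\sum_cW_cb_c$ and $\int_0^1\mathcal Ib=\sum_cW_c^0b_c$. Then

$$\sum_cW_c=\sum_cW_c^0=1,\qquad\sum_c|W_c|\le C,\qquad|W_c^0|\le C/s,\qquad s\sum_cW_c^2=\frac{1+O(\Delta)}\lambda\int K^2.$$

The constants depend only on $\gamma$ and $K$.

*Proof.* We have $\bar f_c=\int f(h(c+y))\mu(dy)$ for a probability measure $\mu$ on $[0,1]$ that does not depend on $c$. On polynomials of degree at most $r$, the map $q\mapsto\int q(\cdot+y)\mu(dy)$ is triangular in the monomial basis, with unit diagonal and bounded entries. Its inverse is therefore bounded in terms of $r$ alone. In the variable $y/h-c^*$, the required polynomial is obtained by applying this inverse to the Lagrange interpolant of $b_{c^*},\dots,b_{c^*+r}$ at $0,\dots,r$.

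Since $1-sh<s/n\le h$, it follows that $\mathcal Ib=\sum_cb_cQ_c$, where $|Q_c|\le C$ and $Q_c(y)=0$ for $|y-ch|>(r+2)h$. The map $f\mapsto\mathcal I\bar f$ reproduces polynomials of degree at most $r$. In particular $\sum_cQ_c=1$. Subtracting a local Taylor polynomial gives the approximation bound.

We also have $W_c=O(h/\lambda)$, and only $O(\lambda/h)$ of the $W_c$ are nonzero. This proves all assertions except the last.

Suppose that $r\le c\le s-r-2$. Then $Q_c$ consists of $r+1$ polynomial pieces. They are translates of the $r+1$ basis polynomials on a single interval, which sum to one. So $\int Q_c=h$, and the Lipschitz property of $K$ gives

$$W_c=\frac h\lambda K\Big(\frac{ch-x}\lambda\Big)+O\Big(\frac{h^2}{\lambda^2}\Big).$$

At most $2r+1$ indices are excluded, and they contribute $O(h^2/\lambda^2)$ to $\sum_cW_c^2$. A Riemann sum now gives $\sum_cW_c^2=(h/\lambda)\{\int K^2+O(h/\lambda)\}$. Finally, $sh=1+O(s/n)$. $\square$

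**Proof of Theorem 1.** Take $g_j(c)=sW_c(x_j)-1$, so that $\hat m(x)=\bar Y+\sum_jS_j$. By Lemma 3,

$$\|g_j\|^2=s\sum_cW_c(x_j)^2+O(1)=\frac{1+O(\Delta)}\lambda\int K^2.\tag{5.7}$$

Since $E(\bar Y\mid X)=\alpha+\sum_js^{-1}\sum_c\bar f_{j,c}$, we have

$$E(\hat m(x)\mid X)=\alpha+\sum_jK_\lambda\mathcal I\bar f_j(x_j)+\sum_j\Lambda_j.$$

The first sum does not depend on the labelings, and it equals $\sum_jK_\lambda f_j(x_j)+O(Lps^{-\gamma})$. By (5.2), (5.7) and Lemma 1, the second sum is $O(Lp\lambda^{-1/2}\delta^\gamma)$. This proves (2.5). Equation (2.6) follows from (5.3) with $a=1$.

For $\hat f_j$, take $g_j(c)=s\{W_c(x_j)-W_c^0\}$, $g_k=0$ for $k\ne j$, and $a=0$. Then $\hat f_j(x_j)=S_j$, and (5.7) still holds for this $j$. By Lemma 3 and (A5),

$$E(S_j\mid X)=K_\lambda f_j(x_j)+O(Ls^{-\gamma})+\Lambda_j.$$

So (2.7) and (2.8) follow from (5.2) and (5.3).

Part (b) follows in both cases from (5.4), (5.7) and the law of total variance. $\square$

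**Proof of Corollary 1.** Let $P$ be the least power of two not below $\max(p,s)$. Let $s\lambda\to\infty$ so slowly that $s\lambda P=o(n\lambda^\kappa)$. This is possible because $s\lambda P\le2(s\lambda)^2\max(p,1/\lambda)$. As $\kappa\ge1$, we have $sP=o(n)$. Hence (2.1) holds eventually and $\Delta\to0$.

Taylor's theorem gives $K_\lambda f=f+\lambda^l\mu_lf^{(l)}/l!+O(\lambda^\gamma)$, and $s^{-\gamma}\le\lambda^\gamma=o(\lambda^l)$.

In case (i), the remaining bias per factor is $o(\lambda^{\kappa\gamma-1/2})$ in (2.5), and the remaining bias in (2.7) is $o(\lambda^{\kappa\gamma-1})$. Each is $o(\lambda^l)$ for the stated value of $\kappa$.

In case (ii), $P/n\le1/s$ gives $n\lambda V\le L^2ns^{-2\gamma-1}=o(n\lambda^{2l+1})=o(1)$. So the additional variance is negligible. $\square$

For the lower bounds, fix an infinitely differentiable function $\psi$ supported in $[\frac14,\frac34]$ and odd about $\frac12$, with $|\psi|\le1$ and $\psi(y_0)=1$ for some $y_0$. A *bump of width* $w$ is a function $\psi((\cdot-a)/w)$ with support in $[0,1]$. There is $c_1>0$ such that any linear combination of bumps on nonoverlapping intervals $[a,a+w]$ satisfies (A4) and (A5), provided that its coefficients are at most $c_1w^\gamma$ in absolute value.

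**Proof of Theorem 2.** (a) We use the following form of the van Trees inequality (Van Trees 1968; Gill and Levit 1995). Suppose that $Y\sim N(\Phi\vartheta,\sigma^2I)$, and that the coordinates of $\vartheta$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Then every estimator satisfies

$$E\|\check\vartheta-\vartheta\|_2^2\ge\operatorname{trace}\,(\pi^2I+\sigma^{-2}\Phi^\top\Phi)^{-1}.\tag{5.8}$$

For a random design we apply this conditionally on $X$.

Divide $[\frac14,\frac34]$ into $M\ge2$ equal intervals. Let $\psi_1,\dots,\psi_M$ be their bumps, choose $y_c$ with $\psi_c(y_c)=1$, and put $b=c_1(2M)^{-\gamma}$. Take $\alpha=0$.

For $R_f$, let $f_j=b\sum_c\vartheta_{jc}\psi_c$, so that $f_j(y_c)=b\vartheta_{jc}$. The matrix $\Phi^\top\Phi$ has order $pM$, rank at most $n$, and trace at most $npb^2$. Average (5.8) over the $pM$ coordinates. Jensen's inequality and the rank bound give, respectively,

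$$R_f\ge\frac{b^2}{\pi^2+nb^2/(M\sigma^2)},\qquad R_f\ge\frac{b^2}{\pi^2}\Big(1-\frac n{pM}\Big).$$

Take $M=\lceil2n^{1/(2\gamma+1)}\rceil$ in the first inequality and $M=\lceil2n/p\rceil+1$ in the second.

For $R_m$, choose indices $i_1,\dots,i_p\in\{1,\dots,M\}$. With a scalar $\vartheta$, set

$$x_j=y_{i_j},\qquad f_j=b\vartheta\Big(\psi_{i_j}-\frac1M\sum_c\psi_c\Big).$$

Then $m(x)=pb(1-1/M)\vartheta$. Now draw the $i_j$ independently and uniformly. At any design point, the $p$ expressions in parentheses are independent, with mean zero and variance at most $1/M$. Thus $E\Phi^\top\Phi\le npb^2/M$. By (5.8) and Jensen's inequality,

$$R_m\ge\frac{(pb/2)^2}{\pi^2+npb^2/(M\sigma^2)}.$$

The choice $M=\lceil2(np)^{1/(2\gamma+1)}\rceil$ completes (2.10).

(b) Let $s$ be the least power of two not below $1/\lambda$, and $P$ the least not below $\max(p,s)$. Then $sP\le4p/\lambda+4/\lambda^2$. With a large constant $C_1$, take

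$$\lambda=C_1(np)^{-1/(2\gamma+1)}\ \text{ for }\hat m,\qquad\lambda=\max\{n^{-1/(2\gamma+1)},C_1p/n\}\ \text{ for }\hat f_j.$$

In the stated ranges, $p/\lambda\le n/C_1$. Also $\lambda^{-2}\le n^{2/(\gamma+1)}=o(n)$, since $\gamma>1$. So (2.1) and $\lambda\le1/4$ hold when $n_0$ is large and $c_0$ is small.

Since $l=r+1$, we have $K_\lambda f-f=O(\lambda^\gamma)$. Moreover $P/n\le1/s\le\lambda$. By Theorem 1(b), the mean squared errors are $O\{p^2\lambda^{2\gamma}+p/(n\lambda)\}$ and $O\{\lambda^{2\gamma}+1/(n\lambda)\}$. These have the orders in (2.10).

(c) Take $\lambda=\max\{n^{-1/(2\gamma+1)},(p/n)^{\gamma/(\gamma+1)}\}$, with $s$ and $P$ as in (b). Then $p/n\le\lambda^{1+1/\gamma}$ and $s/n\le2\lambda^{2\gamma}$, so $P/n\le2\lambda^{1+1/\gamma}$. Hence $sP/n\le4\lambda^{1/\gamma}$, and (2.1) holds for large $n_0$ and small $c_0$. By (2.7), the bias is $O(\lambda^\gamma)$. Together with (2.8), this gives (2.11). $\square$

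**Proof of Theorem 3.** We place a bump in $f_1$ and cancel it at the design points, using the other factors one at a time. The use of fresh randomness at each step follows the golfing scheme of Gross (2011). We may assume that $n$ is large.

Put $q=\log n$ and $[Z]_q=(E|Z|^q)^{1/q}$. For at most $n$ random variables, $[\max_i|Z_i|]_q\le e\max_i[Z_i]_q$. We need two published inequalities. First, martingale differences satisfy

$$\Big[\sum_k\zeta_k\Big]_q^2\le(q-1)\sum_k[\zeta_k]_q^2\tag{5.9}$$

for $q\ge2$ (Rio 2009). Second, let $z,d\in\mathbb R^n$ be fixed with $\sum_id_i=0$, let $\varpi$ be a uniform permutation, and put $Z=\sum_iz_id_{\varpi(i)}$. Bernstein's inequality for permutations (Bercu, Delyon and Rio 2015, Chapter 4) states that $|Z|$ exceeds $C(\sqrt{t/n}\,\|z\|_2\|d\|_2+t\|z\|_\infty\|d\|_\infty)$ with probability at most $4e^{-t}$, for an absolute constant $C$. Integrating this bound gives

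$$[Z]_q\le C\big(\sqrt{q/n}\,\|z\|_2\|d\|_2+q\|z\|_\infty\|d\|_\infty\big).\tag{5.10}$$

*Construction.* Put

$$w=\tfrac14\min\{1,\,pn^{-2\gamma/(2\gamma+1)}q^{-2}\},\qquad f_1=c_1w^\gamma\psi\big(y_0+(\cdot-y)/w\big).$$

Choose $\alpha$ so that the vector $z_1=(\alpha+f_1(X_{i1}))_{i\le n}$ has sum zero. Since $nw\ge1$,

$$\|z_1\|_\infty\le Cw^\gamma,\qquad\|z_1\|_2^2\le Cnw^{2\gamma+1}.$$

Let $\nu=\lfloor p/(8q)\rfloor$ and $M=\lfloor n/\nu\rfloor$. For $0\le c<M$, define $\psi_c(x)=\psi((nx-\frac12)/\nu-c)$. These are bumps of width $\nu/n$. For each $k$, the vectors $d_{kc}=(\psi_c(X_{ik}))_{i\le n}$ have disjoint supports, sum zero, and a common squared norm $D\asymp\nu$. Let $\Pi_k$ be the orthogonal projection on their span. For $k=2,\dots,p$, set

$$a_{kc}=\frac{\langle z_{k-1},d_{kc}\rangle}D,\qquad f_k=-\sum_ca_{kc}\psi_c,\qquad z_k=(I-\Pi_k)z_{k-1}.$$

Then $z_p=(m(X_i))_{i\le n}$. It remains to show that $z_p$ is small and that the $f_k$ satisfy (A4).

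*The residual is small.* The matrix $E\Pi_k$ commutes with all permutation matrices, annihilates constants, and has trace $M$. It therefore acts on vectors of sum zero as multiplication by $\varrho=M/(n-1)$, and $4q/p\le\varrho\le1$. Since $\Pi_k$ is independent of $z_{k-1}$,

$$E\|z_p\|_2^2=(1-\varrho)^{p-1}\|z_1\|_2^2\le Cne^{-2q}=C/n.$$

Hence $\|z_p\|_2\le\sigma$ with probability $1-O(1/n)$.

*The coefficients are small.* Let $U=\max_{k,c}[a_{kc}]_q$, which is finite. Write $z_k=(1-\varrho)z_{k-1}+\zeta_k$, where $\zeta_k=(E\Pi_k-\Pi_k)z_{k-1}$. The $\zeta_k$ are martingale differences. Each coordinate of $\Pi_kz_{k-1}$ is at most $\max_c|a_{kc}|$ in absolute value, so $[\zeta_{ki}]_q\le2eU$. Solving the recursion and applying (5.9) to each coordinate gives

$$\big[\|z_k\|_\infty\big]_q\le C(w^\gamma+U\sqrt{qp}).$$

Apply (5.10) conditionally on $z_{k-1}$, and use $\|z_{k-1}\|_2\le\|z_1\|_2$. This yields

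$$U\le C\Big\{\sqrt{q/\nu}\,w^{\gamma+1/2}+\frac q\nu w^\gamma+\frac{q\sqrt{qp}}\nu U\Big\}.$$

The coefficient of $U$ on the right is $O(q^{5/2}p^{-1/2})$, which tends to zero. Also $w\nu/q\to\infty$, because $p\ge n^{(2\gamma-1)/(2\gamma+1)}$ and $\gamma>1$. The first term therefore dominates the second, and $U\le C\sqrt{q/\nu}\,w^{\gamma+1/2}$.

Put $b=c_1(\nu/n)^\gamma$. By the choice of $w$,

$$(U/b)^2\le Cq\,n^{2\gamma}(w/\nu)^{2\gamma+1}\le Cq^{-2\gamma}.$$

So $U/b\le e^{-3}$ for large $n$, and Markov's inequality gives

$$\Pr\Big(\max_{k,c}|a_{kc}|>b\Big)\le pMe^{-3q}\le1/n.$$

*Conclusion.* With probability $1-O(1/n)$, the constructed $m$ satisfies (A4) and (A5), and $\sum_im(X_i)^2\le\sigma^2$. For such a design, the laws of the responses under $m$ and under the zero function have total variation distance at most $1/2$. The corresponding values of $f_1(y)$ differ by $c_1w^\gamma$. Every estimator therefore has mean squared error at least $c_1^2w^{2\gamma}/16$ under one of the two. This proves (2.12). $\square$
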